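# Emergence of Linear Superposition in Word Embeddings, with Applications to Word Sense Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector of a polysemous word appears to be a sum of sense vectors, drawn from a dictionary much larger than the dimension. The existing explanation starts from a model of text that already contains such vectors. This paper derives the structure from the training objective. Text comes from $m$ weakly overlapping topics of comparable frequency, with no vectors in the model, and each word has boundedly many senses, none vanishingly rare. Under explicit conditions on the vocabulary, every near-optimal $d$-dimensional embedding of the expected co-occurrences represents almost every word, after centering, as approximately the sum of one atom per sense.

This is proved for GloVe, with uncapped weights of exponent $\gamma<1$ and balanced factors, when $m^{1-\gamma}\ll d\ll m$. It is proved for softmax skip-gram, with tied vectors and self-pairs excluded, when all words have equally many senses and $\log^2m\ll d\ll\log^4m$. That range extends to $d\ll m/\log m$ if each word uses its senses equally often. For both objectives the optimal loss is found with its leading constant. For skip-gram, the weight of a sense depends only logarithmically on its frequency, and a polynomial-time algorithm recovers almost all senses.

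## 1 Introduction

Arora et al. (2018) found that the embedding of a polysemous word such as *crane* behaves like a combination

$$v_{\text{crane}}\approx\alpha_1v_{\text{bird}}+\alpha_2v_{\text{machine}}+\cdots,\tag{1}$$

and called this the *Linearity Assertion*. Using it, they extracted about 2000 "atoms of discourse" from vectors of dimension 300. This was an early instance of *superposition*, in which a representation adds up directions for many more features than it has dimensions.

Their justification assumes that text is generated by vectors in $\mathbb R^d$, following Arora et al. (2016), and analyzes an estimate of $v_w$ obtained by averaging over contexts. Two questions remain. If language consists of thousands of topics with no low-dimensional geometry, why should training give each topic a direction? And since every word has its own free vector, why should these directions combine additively?

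Later theory has largely treated the two questions separately. Work on superposition takes a linear encoding as given and studies how features are packed (Elhage et al., 2022; Liu et al., 2025; Garg et al., 2026; Ivanitskiy et al., 2026). Work that derives the structure of embeddings from text statistics typically spends a dimension on each factor it keeps, or assumes an exact fit (Papadimitriou et al., 2000; Levy and Goldberg, 2014; Jiang et al., 2024; Korchinski et al., 2025; Freyaldenhoven, 2026). Low-dimensional softmax representations of sparse distributions are known to exist (Zucchet et al., 2026), but existence does not say which representation an objective selects.

This paper answers both questions for a topic model with $m\gg d$ weakly overlapping topics of comparable frequency. Let $S_w$ be the set of senses of $w$. Under the conditions of Theorems 1 and 2, every embedding whose loss is within a factor $1+\varepsilon$ of the optimum satisfies, after centering and for almost all words,

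$$v_w\approx\sum_{j\in S_w}a_j,$$

with relative mean squared error at most $\varepsilon/2+o(1)$. Section 2 proves this for uncapped GloVe, after its two factors are balanced. Section 3 proves it for tied softmax skip-gram, where $d$ can be polylogarithmic in $m$. Section 4 gives a provable algorithm for word sense induction (WSI) from the latter embeddings. To our knowledge, these are the first results in which superposition and linearity both follow from a word embedding objective.

The mechanism is as follows. In $d$ dimensions, vectors of mean squared length $R$ have mean squared inner product at least $R^2/d$ (Welch, 1974). Almost all pairs of words are unrelated, so this interference acts as a penalty on $R$. Meanwhile, words that share a topic need a large inner product. The shortest vectors that achieve this are sums of topic atoms.

Interference was proposed as a source of $1/d$ loss curves by Liu et al. (2025). Minimum-norm characterizations of embeddings appear in Zhao et al. (2024), where they come from vanishing regularization in high dimension. Our constructions use random projections (Johnson and Lindenstrauss, 1984; Charikar et al., 2002). The main work is to match the lower bound and the construction up to a factor $1+o(1)$, which leaves no room for a nonlinear component.

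## 2 Linearity Assertion without Geometry

### 2.1 Topic Model

There are $m$ topics and a finite vocabulary. Word $w$ has probability $p_w>0$ and a nonempty set $S_w\subseteq[m]$ of at most $k$ senses. It is used in sense $j\in S_w$ a share $f_{wj}$ of the time, where $\sum_jf_{wj}=1$ and $f_{wj}=0$ for $j\notin S_w$. Put

$$W_j=\{w:j\in S_w\},\qquad \pi_j=\sum_wp_wf_{wj},\qquad P(w\mid j)=p_wf_{wj}/\pi_j .$$

A window of text picks topic $j$ with probability $\pi_j$. Its words are drawn independently from $\alpha p_w+(1-\alpha)P(w\mid j)$, where $0<\alpha<1$. The background term follows Arora et al. (2017). With $\beta=(1-\alpha)^2$, two positions in a window have joint law

$$P(w,w')=(1-\beta)p_wp_{w'}+\beta\sum_j\pi_jP(w\mid j)P(w'\mid j)=:(1-\beta)\,p_wp_{w'}\,e^{T_{ww'}}.\tag{2}$$

Embeddings are trained on $P$, which is the limit of an infinite corpus.

We let $m\to\infty$ with $k$, $\alpha$ and the constants $c,C$ below fixed. The notation $a\ll b$ means $a=o(b)$. Throughout,

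$$L=\log m,\qquad \delta=L^2/d .$$

Each objective weights the words by a probability distribution $\mu$. Write $q_j=\mu(W_j)$ and $\bar k=\sum_jq_j=\mathbb E_\mu|S_w|$. We make two assumptions.

**(A1) Comparable frequencies.** We have $f_{wj}\ge c$ for $j\in S_w$, and $\pi_j,q_j\in[c/m,C/m]$.

**(A2) Weak overlap.** The $m\times m$ matrix $H_{ij}=\mu(W_i\cap W_j)/\sqrt{q_iq_j}$ has at most $r=o(d)$ eigenvalues above $1+o(1)$.

Since $H$ has unit diagonal, (A2) says that one sense of a word tells little about its other senses, apart from $o(d)$ broad trends. Section 3.3 gives lexicons that satisfy all our assumptions.

Call two words *related* if they share a sense. In particular, every word is related to itself. Related pairs have $\mu\otimes\mu$ mass at most $\sum_jq_j^2=O(1/m)$. Define

$$\tau_{wj}=\log f_{wj}+\tfrac12\log\frac{\beta}{(1-\beta)\pi_j}=\frac L2+O(1)\qquad(j\in S_w).$$

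By (2), $T_{ww'}=0$ for unrelated pairs and $T_{ww'}=L+O(1)$ for related pairs. More precisely,

$$T_{ww'}=\tau_{wj}+\tau_{w'j}+O(1/m)\quad\text{if }S_w\cap S_{w'}=\{j\}.\tag{3}$$

Assumption (A2) enters only through the following lemma.

**Lemma 1.** *For any $a_1,\dots,a_m\in\mathbb R^d$,*

$$\mathbb E_\mu\Big\|\sum_{j\in S_w}a_j\Big\|^2\le(1+o(1))\sum_jq_j\|a_j\|^2+k\sqrt r\,\Big\|\sum_jq_ja_ja_j^\top\Big\|_F .$$

*Proof.* Since $(\sum_{j\in S_w}t_j)^2\le k\sum_{j\in S_w}t_j^2$, we have $H\preceq kI$. Hence $H\preceq(1+o(1))I+k\Pi$ for an orthogonal projection $\Pi$ of rank at most $r$. Let $Z$ have columns $\sqrt{q_j}\,a_j$. The left side equals $\operatorname{tr}(HZ^\top Z)$, and $\operatorname{tr}(\Pi Z^\top Z)\le\sqrt r\,\|ZZ^\top\|_F$. ∎

### 2.2 Proof of Linearity for GloVe

GloVe (Pennington et al., 2014) fits $\log P(w,w')$ by $\langle u_w,v_{w'}\rangle$ plus row and column biases, with $u_w,v_w\in\mathbb R^d$. We use its weights $P(w,w')^\gamma$ without the cap, for a fixed $\gamma\in(0,1)$. The usual value is $3/4$. Take $\mu_w\propto p_w^\gamma$. After absorbing the unigram terms into the biases and dividing by a constant, the objective is

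$$\mathcal G=\sum_{w,w'}\mu_w\mu_{w'}e^{\gamma T_{ww'}}(M_{ww'}-T_{ww'})^2,\qquad M_{ww'}=\langle u_w,v_{w'}\rangle+b_w+b'_{w'} .$$

The objective does not fix an origin or a basis for the vectors, so we normalize them. Take the singular value decomposition in $L^2(\mu)$

$$M^\circ_{ww'}:=\langle u_w-\mathbb E_\mu u,\;v_{w'}-\mathbb E_\mu v\rangle=\sum_{i\le d}\sigma_i\,\xi_i(w)\zeta_i(w').$$

The *balanced* vectors are $y_w=(\sqrt{\sigma_i}\,\xi_i(w))_i$ and $z_w=(\sqrt{\sigma_i}\,\zeta_i(w))_i$. They are affine images of $u_w$ and $v_w$.

**Theorem 1.** *Assume (A1), (A2) and $m^{1-\gamma}\ll d\ll m$. Assume also that the pairs with $|S_w\cap S_{w'}|\ge2$, including those with $w=w'$, have $\mu\otimes\mu$ mass $o(m^{-\gamma}/d)$. Then*

$$\inf\mathcal G=(1+o(1))\,\bar k^2L^2/d .$$

*Let $0\le\varepsilon\le1$. Every solution with $\mathcal G\le(1+\varepsilon)\inf\mathcal G$ has $\mathbb E_\mu\|y_w\|^2=\mathbb E_\mu\|z_w\|^2\ge(1-o(1))\bar kL$, and there are $a_1,\dots,a_m\in\mathbb R^d$ such that*

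$$\tfrac12\mathbb E_\mu\Big\|y_w-\sum_{j\in S_w}a_j\Big\|^2+\tfrac12\mathbb E_\mu\Big\|z_w-\sum_{j\in S_w}a_j\Big\|^2+\sum_jq_j\big|\|a_j\|^2-L\big|\le\Big(\frac\varepsilon2+o(1)\Big)\bar kL.\tag{4}$$

*These atoms are nearly orthogonal on average: $\sum_{i,j}q_iq_j\langle a_i,a_j\rangle^2=O(L^2/d)$.*

*Proof.* **Upper bound.** Define $x_w,x'_w\in\mathbb R^{2m}$ with two coordinates per topic. For $j\in S_w$, the coordinates of $x_w$ are $(\tau_{wj}+L/2,\ \tau_{wj}-L/2)/\sqrt L$, and those of $x'_w$ are the same with the second negated. All other coordinates are zero. Then

$$\|x_w\|^2=\|x'_w\|^2=|S_w|L+O(1),\qquad\langle x_w,x'_{w'}\rangle=\sum_{j\in S_w\cap S_{w'}}(\tau_{wj}+\tau_{w'j}).$$

By (3) and the assumption on pairs sharing two senses, these inner products have loss $o(\delta)$.

Let $g_1,\dots,g_{2m}$ be independent random unit vectors in $\mathbb R^d$ with mean $0$ and covariance $I/d$. Put $u_w=\sum_ix_{wi}g_i$ and $v_w=\sum_ix'_{wi}g_i$, with zero biases. Then $\langle u_w,v_{w'}\rangle$ has mean $\langle x_w,x'_{w'}\rangle$ and variance at most

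$$\big(\|x_w\|^2\|x'_{w'}\|^2+\langle x_w,x'_{w'}\rangle^2\big)/d .$$

Related pairs have total weight $O(m^{\gamma-1})=o(1)$ in $\mathcal G$. Therefore $\mathbb E\,\mathcal G\le(1+o(1))\bar k^2\delta$.

**Lower bound.** Consider any solution with $\mathcal G=O(\delta)$. In $L^2(\mu\otimes\mu)$ we have $\|T\|=O(L/\sqrt m)=o(\sqrt\delta)$, so $\|M\|\le\sqrt{\mathcal G}+o(\sqrt\delta)$. Write $M_{ww'}=M^\circ_{ww'}+\rho_w+\rho'_{w'}$ with $\mathbb E_\mu\rho'=0$. The three terms are orthogonal, so each has norm at most $\|M\|$. In particular,

$$R:=\mathbb E_\mu\|y_w\|^2=\mathbb E_\mu\|z_w\|^2=\sum_i\sigma_i\le\sqrt d\,\|M^\circ\|\le\sqrt{d\mathcal G}+o(L).\tag{5}$$

Let $\bar y_j,\bar z_j$ be the $\mu$-averages of $y,z$ over $W_j$. Let $D_j$ be the average of $M-T$ over $W_j\times W_j$. On these pairs $e^{\gamma T}=\Omega(m^\gamma)$, so

$$\sum_jq_jD_j^2\le\sum_jq_j^{-1}\sum_{w,w'\in W_j}\mu_w\mu_{w'}(M_{ww'}-T_{ww'})^2=O(m^{1-\gamma}\mathcal G)=o(L^2).$$

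The average of $M^\circ$ over $W_j\times W_j$ is $\langle\bar y_j,\bar z_j\rangle$, and that of $T$ is $L+O(1)$. Hence

$$\sum_jq_j\,|\langle\bar y_j,\bar z_j\rangle-L|\le\sum_jq_j|D_j|+k\,\mathbb E_\mu(|\rho|+|\rho'|)+O(1)=o(L).$$

Set $a_j=(\bar y_j+\bar z_j)/2$. Since $\|a_j\|^2\ge\langle\bar y_j,\bar z_j\rangle$, we get $\sum_jq_j(L-\|a_j\|^2)_+=o(L)$. Equivalently,

$$\sum_jq_j\|a_j\|^2=\bar kL+\sum_jq_j\big|\|a_j\|^2-L\big|-o(L).\tag{6}$$

By Jensen's inequality, $\sum_jq_ja_ja_j^\top\preceq k\operatorname{diag}(\sigma_i)$, which has Frobenius norm $O(\sqrt\delta)$. This proves the orthogonality claim. With Lemma 1 it also gives

$$\mathbb E_\mu\Big\|\sum_{j\in S_w}a_j\Big\|^2\le\sum_jq_j\|a_j\|^2+o(L).$$

Now expand the first two terms of (4). The cross terms add up to $-2\sum_jq_j\|a_j\|^2$, so these two terms total at most $R-\sum_jq_j\|a_j\|^2+o(L)$. By (5) and (6), the left side of (4) is at most

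$$R-\bar kL+o(L)\le\sqrt{d\mathcal G}-\bar kL+o(L).$$

The left side of (4) is nonnegative, which gives the lower bounds on $R$ and $\inf\mathcal G$. Finally, $\sqrt{1+\varepsilon}\le1+\varepsilon/2$ gives (4). ∎

**Note: Interpretation.** Take $\varepsilon\to0$. If a constant fraction of the words have a single sense, (4) says that their vectors are, on average, the atoms themselves. So (1) holds with the vectors of monosemous words on its right side.

**Note: What least squares does not give.** The construction allows each $g_i$ to be a random signed coordinate vector. Thus some near-optimal GloVe solutions give many topics the same direction. The softmax loss rules this out.

## 3 Linearity Assertion for Skip-gram

### 3.1 Objective and Main Theorem

Consider skip-gram (Mikolov et al., 2013) with a full softmax and one vector per word. The center word is left out of its own softmax:

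$$Q(w'\mid w)=\frac{\exp(\langle v_w,v_{w'}\rangle+b_{w'})}{\sum_{u\ne w}\exp(\langle v_w,v_u\rangle+b_u)}\qquad(w'\neq w).$$

The vectors $v_w\in\mathbb R^d$ and the biases are unconstrained. With $Q(w,w')=Q(w'\mid w)\sum_{u\ne w}P(w,u)$, the excess cross-entropy is

$$\mathcal S=\sum_{w\ne w'}P(w,w')\log\frac{P(w,w')}{Q(w,w')} .$$

In this section $\mu=p$. Call a word *twinned* if it shares at least two senses with some other word. We assume the following.

**(B1)** Every word has exactly $k$ senses, and the twinned words have total probability $o(1/d)$.

**(B2)** Topics are spread over many words: $p_{\max}:=\max_wp_w\ll1/(mdL)$.

**(B3)** Either $L^2\ll d\ll L^4$, or $L^2\ll d\ll m/L$ and every nonzero share equals $1/k$.

**Theorem 2 (Main).** *Under (A1), (A2) and (B1)–(B3),*

$$\inf\mathcal S=(1+o(1))\,\big[(1-\beta)k^2+\beta(k-1)^2\big]\,\frac{L^2}{2d}.$$

*Let $0\le\varepsilon\le1$. For every solution with $\mathcal S\le(1+\varepsilon)\inf\mathcal S$, there are a set $G$ of words with $p(G)=1-o(1)$ and atoms $a_1,\dots,a_m\in\mathbb R^d$ with the following properties. Here $y_w$ is $v_w$ minus its $p$-average over $G$.*

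*(a) Linearity. We have $\sum_{w\in G}p_w\|y_w\|^2\ge(1-o(1))kL$, whereas*

$$\sum_{w\in G}p_w\Big\|y_w-\sum_{j\in S_w}a_j\Big\|^2\le\Big(\frac\varepsilon2+o(1)\Big)kL .$$

*(b) Coefficients. Give each pair $(w,j)$ with $j\in S_w$ the weight $p_w$. There are numbers $\bar f_j\in[c,1]$ such that, outside a set of pairs of weight $o(1)$,*

$$\|a_j\|^2=L+O(1),\qquad\langle y_w,a_j\rangle=\|a_j\|^2+\log(f_{wj}/\bar f_j)+o(1).$$

*(c) Readout. For a constant $C_0$, the sets $\hat S_w=\{j\in[m]:\langle y_w,a_j\rangle\ge L-C_0\}$ satisfy $\sum_{w\in G}p_w|\hat S_w\triangle S_w|=o(1)$.*

We first put the objective in a symmetric form. Let $\phi(t)=e^t-1-t$, and define

$$\mathcal L(M)=\sum_{w\ne w'}P(w,w')\,\phi(M_{ww'}-T_{ww'}),\qquad M_{ww'}=\langle v_w,v_{w'}\rangle+c_w+c_{w'} .\tag{7}$$

The formula for $M$ also defines its diagonal.

Off the diagonal, $P$ and $Q$ have equal mass, so $\mathcal S=\sum P\,\phi(\log(Q/P))$. Given $Q$, the matrix

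$$M_{ww'}=\log\frac{\sqrt{Q(w,w')Q(w',w)}}{(1-\beta)p_wp_{w'}}\qquad(w\ne w')\tag{8}$$

has the form (7), and $\mathcal L(M)\le\mathcal S$ by convexity. Conversely, given $M$, take $b_w=c_w+\log p_w$. Normalizing the softmax adds the loss-minimizing constant to each row, so $\mathcal S\le\mathcal L(M)$. The two objectives therefore have the same infimum, and it suffices to prove the theorem for $\mathcal L$.

### 3.2 The Cost of Interference

The function $\phi$ grows only linearly as $t\to-\infty$. An embedding might therefore try to hide its interference in a few very negative inner products. The next lemma shows that this does not help. It uses the positivity of tensor powers that underlies the Welch bounds.

**Lemma 2.** *Let $\nu_w\ge0$, $\|y_w\|^2\le A$ with $A\ge1$, and $|s_w|\le\kappa\le1$. Suppose that $\sum_w\nu_wy_w=0$ or that all $s_w=0$. Put $\Sigma=\sum_w\nu_wy_wy_w^\top$. For any set $F$ of ordered pairs,*

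$$\sum_{(w,w')\notin F}\nu_w\nu_{w'}\,\phi(\langle y_w,y_{w'}\rangle+s_w+s_{w'})\ge\tfrac12e^{-2\kappa}\|\Sigma\|_F^2-O(A^3)\,(\nu\otimes\nu)(F).$$

*Moreover $\|\Sigma\|_F^2\ge(\operatorname{tr}\Sigma)^2/d$.*

*Proof.* Write $t=\langle y_w,y_{w'}\rangle$ and $s=s_w+s_{w'}$. Taylor's theorem gives $\phi(t)\ge t^2/2+t^3/6$ for all real $t$. Thus

$$\phi(t+s)=\phi(s)+(e^s-1)t+e^s\phi(t)\ge(e^s-1)t+e^s\Big(\frac{t^2}2+\frac{t^3}6\Big).\tag{9}$$

The right side is $O(A^3)$ in absolute value, so at the stated cost we may sum it over all pairs. For each $n$,

$$\sum_{w,w'}\nu_w\nu_{w'}e^st^n=\Big\|\sum_w\nu_we^{s_w}y_w^{\otimes n}\Big\|^2\ge0 .$$

The linear terms sum to $\|\sum\nu_we^{s_w}y_w\|^2-\|\sum\nu_wy_w\|^2$, which is nonnegative under either hypothesis. The cubic terms have a nonnegative sum. For the quadratic terms, use $\sum\nu_we^{s_w}y_wy_w^\top\succeq e^{-\kappa}\Sigma$. The last claim is Cauchy–Schwarz applied to the eigenvalues of $\Sigma$. ∎

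Two elementary facts will also be used. First, $|t|=O(\sqrt{\phi(t)}+\phi(t))$. Hence, for weights $\nu_i$ of total mass at most 1,

$$\min\Big(1,\sum_i\nu_i|t_i|\Big)^2=O\Big(\sum_i\nu_i\phi(t_i)\Big).\tag{10}$$

Second, let $K$ be any matrix of the form of $M$ in (7). Let $\nu$ be a probability distribution, and let $\bar v$ be the mean of $v_w$ under $\nu$. Write $K(w,\nu)$ and $K(\nu,\nu)$ for the averages of $K$ over one and both indices. Then

$$K_{ww'}=\langle v_w-\bar v,\,v_{w'}-\bar v\rangle+s_w+s_{w'},\qquad s_w=K(w,\nu)-\tfrac12K(\nu,\nu).\tag{11}$$

### 3.3 Proof of the Main Theorem

**Upper bound.** Draw $g_1,\dots,g_m$ independently and uniformly from the unit sphere. For $i\ne j$ we have $\Pr[|\langle g_i,g_j\rangle|>t]\le2e^{-dt^2/2}$. So the event $\mathcal E$ that all these inner products are at most $3\sqrt{L/d}$ in absolute value has probability $1-o(1)$.

On $\mathcal E$, define a solution with all $c_w=0$. For twinned words put $v_w=0$. Since $\phi(-T_{ww'})=O(L)$, pairs involving these words cost $o(L/d)$. For any other word, let $v_w$ be the vector in the span of $\{g_j:j\in S_w\}$ with

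$$\langle v_w,g_j\rangle=h_{wj}:=\sqrt{2\tau_{wj}}\qquad(j\in S_w).$$

Fix distinct untwinned words $w,w'$. Let $X$ be the largest $|\langle g_i,g_{i'}\rangle|$ over distinct $i,i'\in S_w\cup S_{w'}$, or $0$ if there is no such pair. The coefficient of $g_j$ in $v_w$ is $h_{wj}+O(\sqrt LX)$. Put

$$t_0=\sum_{i\in S_w\setminus S_{w'}}\ \sum_{i'\in S_{w'}\setminus S_w}h_{wi}h_{w'i'}\langle g_i,g_{i'}\rangle .$$

If the words are unrelated, then $\langle v_w,v_{w'}\rangle=t_0+O(LX^2)$. If they share the sense $j$, then $v_w-h_{wj}g_j$ and $v_{w'}-h_{w'j}g_j$ are orthogonal to $g_j$. In that case

$$\langle v_w,v_{w'}\rangle=h_{wj}h_{w'j}+t_0+O(LX^2).$$

Here $h_{wj}h_{w'j}=\tau_{wj}+\tau_{w'j}-(\sqrt{\tau_{wj}}-\sqrt{\tau_{w'j}})^2$. The last term is $O(1/L)$, and it vanishes when the shares are equal. By (B3) it is $o(\sqrt\delta)$. So in both cases

$$t:=M_{ww'}-T_{ww'}=t_0+O(LX^2)+o(\sqrt\delta),\qquad|t|\le O(LX)+o(\sqrt\delta).$$

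Now $\phi(t)\le t^2/2+|t|^3e^{|t|}$, and $LX$ is subgaussian with scale $O(\sqrt\delta)=o(1)$. Therefore, uniformly over pairs,

$$\mathbb E[\phi(t)\mathbf 1_{\mathcal E}]\le\tfrac12\mathbb E\,t_0^2+o(\delta)=\tfrac12(k-|S_w\cap S_{w'}|)^2\delta+o(\delta).$$

Unrelated pairs have $P$-mass at most $1-\beta$, and related pairs have $P$-mass at most $\beta+O(1/m)$. Summing, and choosing a suitable outcome in $\mathcal E$, proves the upper bound.

**Setup for the lower bound.** Take any solution with $\mathcal L=O(\delta)$. Split $\mathcal L=\mathcal L_{\rm unrel}+\mathcal L_{\rm rel}$ according to whether the pair is related. Let $\eta=\max_{w,j}P(w\mid j)$. Then $\eta dL\to0$ by (B2).

Choose $\omega\to\infty$ so slowly that every fixed power of $\omega$, multiplied by any of $\delta$, $1/L$, $dL/m$, $\eta dL$ or $r/d$, tends to zero. Put $A=\omega L$. Then

$$A^3/m=o(\delta),\qquad\eta A^3=o(\delta),\qquad p_{\max}A=o(\sqrt\delta).$$

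**Step 1: Most diagonal entries are small.** The loss does not involve $M_{ww}$, so this needs an argument. Let $e_w=\sum_{w'\ne w}p_{w'}|M_{ww'}|$. We have $\sum_{w'}p_{w'}T_{ww'}=O(L/m)$ and $P(w,w')\ge(1-\beta)p_wp_{w'}$. So (10) gives

$$\sum_wp_w\min(1,e_w)^2=O(\delta).$$

Hence the set $V_1$ of untwinned words with $e_w\le\delta^{1/4}$ has probability $1-O(\sqrt\delta)$.

Let $A_0$ be a median of $|M_{ww}|$ under $p$ conditioned on $V_1$. Apply (11) to $M$, with $\nu$ equal to $p$ conditioned on $\{w\in V_1:|M_{ww}|\le A_0\}$. For $w\in V_1$ this gives

$$|s_w|=O(e_w+\sqrt\delta+p_{\max}A_0).$$

Put $A'=\max(A,A_0)$ and $B=\{w\in V_1:|M_{ww}|\ge A'\}$. For $w\in B$ we have $s_w=o(A')$, so $\|v_w-\bar v\|^2=|M_{ww}-2s_w|\ge A'/2$. Rescale to $z_w=\theta_w(v_w-\bar v)$, with $\theta_w>0$ and $\|z_w\|^2=A/4$. Then $2\theta_w^2\le A/A'\le1$.

For unrelated $w,w'\in B$, convexity gives

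$$\begin{aligned}\phi(\langle z_w,z_{w'}\rangle)&\le\tfrac12\phi(2\theta_w\theta_{w'}M_{ww'})+\tfrac12\phi\big(-2\theta_w\theta_{w'}(s_w+s_{w'})\big)\\&\le\tfrac12\phi(M_{ww'})+O(e_w^2+e_{w'}^2+\delta).\end{aligned}$$

With weights $p_wp_{w'}$, the right side sums to $O(\delta)$. Apply Lemma 2 to the $z_w$, with zero offsets and with $F$ the related pairs. It shows that the left side sums to at least $(p(B)A/4)^2/(2d)-o(\delta)$. Thus $p(B)=O(1/\omega)$.

In particular $A_0<A$ for large $m$, since otherwise $B$ would contain half the mass of $V_1$. Define $G=V_1\setminus B$. Then $p(G)=1-o(1)$, and $|M_{ww}|<A$ on $G$.

**Step 2: Interference between unrelated words.** Apply (11) again, now with $p$ conditioned on $G$. For $w,w'\in G$ we obtain

$$M_{ww'}=\langle y_w,y_{w'}\rangle+s_w+s_{w'},\qquad|s_w|=O(\delta^{1/4}),\qquad\|y_w\|^2\le2A.\tag{12}$$

Let $\Sigma=\sum_{w\in G}p_wy_wy_w^\top$ and $R=\operatorname{tr}\Sigma$. Lemma 2, with $F$ the related pairs, gives

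$$\mathcal L_{\rm unrel}\ge\tfrac12(1-\beta-o(1))\|\Sigma\|_F^2-o(\delta).$$

Consequently

$$\|\Sigma\|_F=O(\sqrt\delta),\qquad R=O(L),\qquad\mathcal L_{\rm unrel}\ge(1-\beta)\frac{R^2}{2d}-o(\delta).\tag{13}$$

**Step 3: The atoms.** For $w,w'\in G\cap W_j$, let $K^j_{ww'}=M_{ww'}-\tau_{wj}-\tau_{w'j}$. Distinct words of $G\cap W_j$ share only the sense $j$. So off the diagonal $K^j=M-T+O(1/m)$, by (3).

The identity in (9), together with $|t|\le1+\phi(t)$, shows that such a shift changes $\phi(t)$ by $O(1+\phi(t))/m$. Using (2), we get

$$\beta\sum_j\pi_j\sum_{\substack{w,w'\in G\cap W_j\\ w\ne w'}}P(w\mid j)P(w'\mid j)\,\phi(K^j_{ww'})\le\mathcal L_{\rm rel}+o(\delta).\tag{14}$$

Let $G_j$ consist of those $w\in G\cap W_j$ for which

$$\sum_{w'\in G\cap W_j,\ w'\ne w}P(w'\mid j)\,|K^j_{ww'}|\le\delta^{1/4}.$$

If $P(G_j\mid j)<\omega^{-2}$, replace $G_j$ by the empty set. Recall that $\pi_jP(w\mid j)=p_wf_{wj}\ge cp_w$ for $w\in W_j$. By (10), (14) and Markov's inequality,

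$$\sum_jp\big((G\cap W_j)\setminus G_j\big)=O(\sqrt\delta+\omega^{-2})=O(\omega^{-2}).\tag{15}$$

If $G_j$ is empty, put $a_j=0$. Otherwise let $\nu_j$ be $P(\cdot\mid j)$ conditioned on $G_j$, and let $a_j$ and $\bar\tau_j$ be the $\nu_j$-averages of $y_w$ and $\tau_{wj}$. For $w\in G_j$,

$$|K^j(w,\nu_j)|\le\omega^2\big(\delta^{1/4}+O(\eta A)\big)=o(1),\tag{16}$$

where the term $\eta A$ accounts for the diagonal entry.

Together with (12), this gives $\langle y_w,a_j\rangle=\tau_{wj}+\bar\tau_j+o(1)$. Averaging over $w$ gives $\|a_j\|^2=2\bar\tau_j+o(1)=L+O(1)$. Take $\log\bar f_j$ to be the $\nu_j$-average of $\log f_{wj}$. Then (b) follows from (15).

**Step 4: Interference inside a topic.** By (11) and (16), on $G_j\times G_j$ the matrix $K^j$ equals $\langle y_w-a_j,\,y_{w'}-a_j\rangle$ plus offsets that are uniformly $o(1)$. Apply Lemma 2 with weights $P(w\mid j)$ on $G_j$ and with $F$ the diagonal, whose mass is at most $\eta$. It shows that the inner sum in (14) is at least $(1-o(1))R_j^2/(2d)-o(\delta)$, where

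$$R_j=\sum_{w\in G_j}P(w\mid j)\big(\|y_w\|^2-\|a_j\|^2\big).$$

By (12) and (15),

$$\sum_j\pi_jR_j=R-O(A\omega^{-2})-(1+o(1))L=R-L+o(L).$$

Jensen's inequality over $j$ now gives $\mathcal L_{\rm rel}\ge\beta(R-L)^2/(2d)-o(\delta)$. Adding (13),

$$\mathcal L\ge\frac{\Psi(R)}{2d}-o(\delta),\qquad\Psi(R):=(1-\beta)R^2+\beta(R-L)^2.\tag{17}$$

**Step 5: Short vectors are sums of atoms.** By Step 3 and (15),

$$\sum_{w\in G}p_w\Big\langle y_w,\sum_{j\in S_w}a_j\Big\rangle=(k-o(1))L+O(\omega^{-2}\sqrt{AL})=kL+o(L).$$

Jensen's inequality and $\nu_j\le\omega^2P(\cdot\mid j)$ give $\sum_jq_ja_ja_j^\top\preceq O(\omega^2)\Sigma$. So Lemma 1 and (13) yield

$$\mathbb E_p\Big\|\sum_{j\in S_w}a_j\Big\|^2\le(1+o(1))kL+O(\omega^2\sqrt{r\delta})=kL+o(L).$$

Let $E$ denote the squared error in (a). Expanding the square gives $E\le R-kL+o(L)$, that is,

$$R\ge kL+E-o(L).$$

The function $\Psi$ is convex and $\Psi'(kL)=2(k-\beta)L$. So (17) implies

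$$2d\,\mathcal L\ge\Psi(kL)+2(k-\beta)L\,E-o(L^2).$$

Since $E\ge0$, this proves the lower bound on the infimum. If $\mathcal L\le(1+\varepsilon)\inf\mathcal L$, it gives $2(k-\beta)LE\le\varepsilon\Psi(kL)+o(L^2)$. Since $\Psi(kL)\le k(k-\beta)L^2$, part (a) follows.

**Step 6: Few false senses.** Choose $C_0$ so that $\langle y_w,a_j\rangle\ge L-C_0$ whenever $w\in G_j$. By (15), the senses missed by $\hat S_w$ have total weight $o(1)$.

Now let $w\in G$ and $j\in\hat S_w\setminus S_w$. For each $i\in S_w$, at most one untwinned word has both senses $i$ and $j$. So at most $k$ words of $G_j$ are related to $w$, and they contribute $O(\omega^2\eta A)=o(1)$ to $M(w,\nu_j)$. By (12) and Jensen's inequality,

$$\sum_{w'\text{ unrelated to }w}\nu_j(w')\,\phi(M_{ww'})\ge\phi(L-C_0-1)=\Omega(m).$$

We have $\nu_j(w')=O(\omega^2m)\,p_{w'}f_{w'j}$. Sum over all such $j$, and then over $w$ with weights $p_w$. This gives

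$$\sum_{w\in G}p_w|\hat S_w\setminus S_w|=O(\omega^2\mathcal L_{\rm unrel})=o(1),$$

which proves (c). ∎

**Note: Less frequent senses.** By (b), the projection of $y_w$ on the atom $a_j$ has coefficient

$$\frac{\langle y_w,a_j\rangle}{\|a_j\|^2}=1+\frac{\log(f_{wj}/\bar f_j)+o(1)}{\log m}.$$

In the Gaussian model of Arora et al. (2018), the coefficient is proportional to $f_{wj}$. In the present model, a minority sense with a fixed share is asymptotically as visible as the dominant one. An early arXiv version of their paper reported a logarithmic dependence in pseudoword experiments.

**Note: The police lineup.** Arora et al. (2018) test WSI by hiding a word's true senses among distractors. Part (c) says that thresholding inner products with the atoms passes this kind of test on $G$, with precision and recall tending to 1, even when all $m$ topics are in the lineup.

**Note: Lexicons that satisfy the assumptions.** Take $N\gg mL$ equally frequent words. Independently for each word, draw $|S_w|$ from a fixed distribution on $\{1,\dots,k\}$, and then draw $S_w$ uniformly. The shares may be any numbers at least $c$. The following statements hold with probability $1-o(1)$.

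Chernoff's bound gives $q_j=(1+o(1))\bar k/m$ for all $j$, and hence (A1). On the orthogonal complement of the all-ones vector, the indicator vector of $S_w$ has second moment matrix at most $(\mathbb E|S_w|/m)I$. The matrix Chernoff bound (Tropp, 2012) therefore gives (A2) with $r=1$.

Two given distinct words share two senses with probability $O(m^{-2})$. So the overlap condition of Theorem 1 holds if also $N\gg dm^\gamma$. When every word has $k$ senses, (B1) and (B2) hold if $mdL\ll N\ll m^2/d$.

For an explicit example, let $n>k$ be prime and take the topics to be $[k]\times\mathbb Z_n$. For each $(x,s)\in\mathbb Z_n^2$, take a word of probability $n^{-2}$ with senses $\{(i,x+is):i\in[k]\}$. No word is twinned, and $H-I$ has rank at most $k$. So (A1), (A2), (B1) and (B2) hold throughout $L^2\ll d\ll m/L$.

## 4 Towards WSI: Recovering the Lexicon

The atoms in Theorem 2 were defined using the true topics. We now recover the topics without supervision. The method follows the overlapping clustering of Arora et al. (2014) and Agarwal et al. (2017): the common neighbors of two words that share a sense are essentially the words with that sense.

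The algorithm is given the trained model, the word probabilities, $m$, and the constants of the assumptions.

1. Link distinct words $w,w'$ if $Q(w'\mid w)\,Q(w\mid w')\ge\theta m^2p_wp_{w'}$, where $\theta$ is a sufficiently small constant.
2. Sample $\lceil m\delta^{-1/4}\rceil$ linked pairs independently, with probability proportional to $p_wp_{w'}$. For each pair, form the set $U$ of words linked to both of its members.
3. Go through these sets in order. Keep $U$ if $p(U)\le2C/m$ and $p(U\cap U')\le c/(2m)$ for every $U'$ kept earlier.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose $\mathcal S=O(\delta)$. The algorithm runs in time polynomial in $m$ and the vocabulary size. With probability $1-o(1)$ it keeps $(1+o(1))m$ sets, and these can be matched to the topics so that $\sum p(U\triangle W_j)=o(1)$. In this sum, an unmatched set or topic is compared with the empty set.*

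*Proof.* Since $P(w,w)=o(p_w)$, the matrix (8) satisfies

$$e^{2M_{ww'}}=(1+o(1))\frac{Q(w'\mid w)\,Q(w\mid w')}{(1-\beta)^2p_wp_{w'}} .$$

Thus linked pairs have $M_{ww'}\ge L-O(1)$. For small $\theta$, related pairs that are not linked have $M_{ww'}\le T_{ww'}-1$. An error of either kind costs $\Omega(mp_wp_{w'})$ in $\mathcal L$.

Call a pair of distinct words *faulty* if it is linked but unrelated, related but not linked, or related and contains a twinned word. By the preceding paragraph and (B1), faulty pairs have $p\otimes p$ mass $O(\delta/m)$. Call a word *reliable* if its faulty partners have mass at most $\sqrt\delta/m$. Unreliable words have mass $O(\sqrt\delta)$, and they include all twinned words.

Call a linked pair *good for $j$* if both words are reliable and lie in $W_j$. Let $(w,w')$ be such a pair, and let $U$ be its set. Every word of $W_j\setminus U$ is $w$, $w'$, or a faulty partner of one of them.

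A word of $U\setminus W_j$ that is not such a partner is untwinned. It has senses $i\in S_w\setminus\{j\}$ and $i'\in S_{w'}\setminus\{j\}$, with $i\ne i'$. There are at most $k^2$ such words. Hence $p(U\triangle W_j)=o(1/m)$. Also, the twinned words of $W_j$ are faulty partners of $w$, so $p(W_j\cap W_i)=o(1/m)$ for every $i\ne j$.

Summed over $j$, the pairs in $W_j\times W_j$ that are not good have mass $o(1/m)$. So for all but $o(m)$ topics, the good pairs have mass at least $q_j^2/2$. Linked pairs have mass $\Theta(1/m)$, and a fraction $O(\sqrt\delta)$ of them are good for no topic. By Markov's inequality, with probability $1-o(1)$, only $o(m)$ samples are not good and only $o(m)$ topics receive no good sample.

The third step of the algorithm keeps at most one good set per topic, and good sets for different topics never block each other. A kept set $U'$ that is not good can block topic $j$ only if $p(U'\cap W_j)\ge c/(3m)$. Since $\sum_jp(U'\cap W_j)\le2kC/m$, it blocks $O(1)$ topics.

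So all but $o(m)$ topics are recovered with error $o(1/m)$ each. The remaining $o(m)$ topics and kept sets contribute $O(1/m)$ each. ∎

**Relationship to Sparse Coding.** Theorem 2(a) shows that near-optimal word vectors, outside a set of small probability, have an accurate $k$-sparse code whose supports are the true senses. Theorem 3 finds those supports. We do not claim that every minimizer of the sparse coding objective has the same supports.

## 5 Conclusions

For weakly overlapping topics of comparable frequency, linear superposition of word senses follows from near-optimal training in low dimension. No sense vectors have to be built into the model of text. Interference between unrelated words penalizes the length of the vectors, and sums of topic atoms are the shortest vectors that fit the related pairs. For tied softmax skip-gram, any dimension growing slightly faster than $\log^2m$ suffices, and the senses can be recovered efficiently.

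The results are asymptotic, and they concern near-global optima on expected counts. They do not address training dynamics, negative sampling, softmax with untied vectors, or strongly correlated senses, and we report no experiments. Untied softmax is the most immediate open case, since Lemma 2 relies on positivity that is not available there.
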